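# A Threshold for Time Between Tokens in Throughput-Optimal Tiled LLM Inference

Claude

*Autonomous unpublished manuscript*

A GPU serving a Large Language Model (LLM) reaches its peak rate only when its matrix tiles are full. Bari, Hegde and de Veciana modeled this effect and gave a throughput-optimal scheduler. They left open how far full throughput is compatible with low Time To First Token (TTFT) and low Time Between Tokens (TBT).

We show that the answer is governed by an explicit threshold. Consider $r$ nodes at load $1-\varepsilon$, with a fixed tile width $b$, tile-aligned prompts, request lengths of order $b$, and free transfers before a request starts decoding. Let $\phi$ be the decode share of the work, with $r\phi$ bounded away from the integers, and let $\Delta_0$ be the mean time to decode a full tile. The threshold is $\Delta^*=\Delta_0\lceil r\phi\rceil/(r\phi)$. If every decode iteration stops its request with probability $O(1/b)$, then any policy with mean TBT at most $(1-\delta)\Delta^*$ has mean TTFT $\Omega(\delta^2b/\varepsilon)$. This holds when $\varepsilon$ is small compared with $\delta^2$ but not exponentially small in $\delta b$. For geometric outputs on one node, the bound is tight for $\delta\ge b^{-1/2}$ and TBT targets bounded away from $\Delta_0$.

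In the other direction, a scheduler that keeps a reserve of prefilled requests has mean TBT at most $\Delta^*/(1-\varepsilon)$, a deterministic bound on every token gap, and mean TTFT $O(1/\varepsilon+b\log(b/\varepsilon))$. When $r\phi>1$, free migration during decoding removes the threshold: mean TBT can approach $\Delta_0$ with the same order of TTFT.

## 1 Introduction

***Tiling and latency.*** An LLM request has a *prefill phase*, which processes the prompt, and a *decode phase*, which produces one token per iteration. The GPU processes tokens in tiles of width $b$ and pays in full for a partly filled tile. A request contributes only one token to a decode tile, so an efficient node must stream to $b$ users at once. All of them wait whenever that node turns to prefill work.

***The open question.*** Bari, Hegde and de Veciana [3] prove that their Resource-Aware Dynamic (RAD) scheduler is throughput optimal. RAD may stall its streams for many complete prefills. Their second scheduler [3, Appendix D] avoids these stalls by prefilling a large group before decoding any of it, which delays first tokens. In Section 5 of their paper they suggest that full tiles, correct resource allocation, low TTFT and low TBT are hard to obtain together. They prove no latency bound in either direction.

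***Our approach.*** Near capacity, decoding needs $r\phi$ nodes on average. A policy can keep $k=\lceil r\phi\rceil$ nodes streaming at all times and use their spare time for prefill. By Little's law, this gives mean TBT close to $\Delta^*$.

To do better, the policy must repeatedly let the streams on some node run down. Output lengths are unpredictable, so running down by a fraction $y$ wastes time of order $y^2b$. The policy can afford this only rarely. Each pause must therefore be long, and a long pause builds a backlog. We turn this argument into a bound for all causal policies, including those that mix the two phases, reorder requests or pause streams.

***Contributions.*** All results use the model and scaling assumption of Section 2.

1. *A lower bound.* For policies that decode each request on one node, we bound the TTFT cost of beating $\Delta^*$ in terms of how predictable the outputs are. When $k=1$ or all prompts have equal length, the bound also applies to the number of stored KV caches. See Theorem 1.
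2. *A scheduler at the threshold.* The Reserve-and-Pace (RAP) scheduler is throughput optimal and bounds every token gap. Its TTFT is at most the waiting time of a pooled M/G/1 queue plus a term logarithmic in $1/\varepsilon$. See Theorem 2.
3. *The value of migration.* Moving requests during decoding removes the threshold when $k\ge2$, and does not when $k=1$. See Theorems 1 and 3.
4. *The order of the trade-off.* On one node with geometric-like outputs, the optimal TTFT and memory are both $\Theta(\delta^2b/\varepsilon)$ over an explicit range of $\delta$ and $\varepsilon$. See Theorem 4.

### 1.1 Related Work

***Queueing analysis of LLM inference.*** The closest work is [3], from which we take the batch-time model, the capacity benchmark and the use of cycles. Dai et al. [4] prove throughput optimality for work-conserving schedulers when batch time depends only on the total token count, and leave latency targets to future work. Mixing the phases is free in that model, so our lower bound does not apply to it.

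Lin et al. [6] study asymptotically optimal control of large systems with prefill-decode contention. Nie et al. [8] study stability under memory limits. Bao [2] proves latency lower bounds for non-clairvoyant schedulers in a model with unit-time steps and limited memory. We know of no earlier bound linking load, TBT and TTFT over all policies in the tiled model.

***Scheduling policies.*** Mohanty et al. [7] and Zhang et al. [14] let a decode batch shrink to a threshold before prefilling, and tune that threshold for throughput. The policy in Theorem 4 uses such a partial drain.

Fitting prefill into the slack of token deadlines is also an established idea. It appears in Sarathi-Serve [1], in the SLAI scheduler of [3], in deadline-aware chunking [12] and, for disaggregated serving [15], in FluidPD [9]. Llumnix [13] implements live migration. RAP combines these mechanisms with a regulated reserve, and our contribution is the guarantee.

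***Queues with setups.*** It is classical that setup times force long cycles in heavy traffic [10]. Here no setup time is given. It arises from tiling, and the policy chooses how much of it to pay. Our proofs also use Kingman's quadratic drift argument [5].

## 2 LLM Inference System Model

### 2.1 Requests and batches

There are $r$ identical nodes, initially empty. Requests arrive as a Poisson process of rate $\lambda$ and carry i.i.d. pairs $(P,D)$. Here $P$ is the prompt length and $D\ge1$ is the number of decode iterations.

Fix a tile configuration of width $b\ge2$, called $t^*_{\rm col}$ in [3]. The time unit is the time that the linear layers spend on one tile. Consider a batch with $n$ decode iterations of distinct requests, at positions $i_1,\dots,i_n$, and prefill chunks of sizes $v_j$ ending at positions $e_j$. With $\tau=n+\sum_jv_j$, the batch takes time

$$T_B=\Big\lceil\frac\tau b\Big\rceil+\gamma\tau+\sum_{l=1}^ng(i_l)+\sum_j\Big\lceil\frac{v_j}b\Big\rceil h(e_j).\tag{1}$$

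This is equation (7) of [3] with its constants collected. The costs $\gamma$ and $g$ are nonnegative, and the prefill attention cost $h$ is positive and nondecreasing.

The *ideal* prefill and decode work of a request are

$$X=\frac Pb+\gamma P+\sum_{l=1}^{P/b}h(lb),\qquad Y=\frac Db+\gamma D+\sum_{i=1}^Dg(P+i).$$

Let $S=X+Y$ and $\bar T=\mathbb E S$, and write $\lambda\bar T=r(1-\varepsilon)$ with $0<\varepsilon\le1/2$. If the other tile dimensions divide $b$, then $\bar T$ is the constant $\bar T^R$ of [3]. Define

$$\phi=\frac{\mathbb EY}{\bar T},\qquad k=\lceil r\phi\rceil,\qquad\Delta_0=\frac{b\,\mathbb EY}{\mathbb ED},\qquad\Delta^*=\frac{k}{r\phi}\Delta_0 .$$

**Assumption 1.** *For a constant $\Gamma\ge1$:*

- *$P$ is a positive multiple of $b$, and $P\le\Gamma b$.*
- *$1/\Gamma\le h\le\Gamma$ and $\gamma+g\le\Gamma/b$ at all positions that occur.*
- *$\mathbb E[D\mid P]\ge b/\Gamma$, and $\mathbb E[D-\ell\mid D>\ell,P]\le\Gamma b$ for all $\ell\ge0$.*
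- *$r\phi$ is at distance at least $1/\Gamma$ from every integer.*

This assumption is in force throughout. It says that a request occupies a bounded number of tiles on average, each of bounded cost. Every system of [3] with bounded lengths, aligned prompts and $r\phi\notin\mathbb Z$ satisfies it for some $\Gamma$. Unbounded outputs are allowed if $g$ is bounded, as with sliding-window attention.

The positive constants $c,C$, and those in $O(\cdot)$, depend only on $r$, $\Gamma$ and, where it appears, a parameter $\beta$. They never depend on $b$, $\varepsilon$ or $\delta$.

### 2.2 Policies and metrics

A *policy* plays the roles of both resource planner and scheduler. It is causal and may be randomized. It observes arrival times, prompt lengths, and whether each decode iteration ended its request. Batches are not preempted, KV caches are not evicted, and transfers between nodes are free.

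A policy is *pinned* if all decode iterations of a request run on the same node. Both single-node serving and disaggregated serving are pinned.

As in [3, Appendix D], the first token is released when decoding starts. A request is a *stream* from the start of its first decode batch to the end of its last. Each of its $D$ iterations ends one *token gap*.

Let $N(t)$ be the number of streams and $Q(t)$ the number of requests waiting for a first token. For a process $F$, put $\bar F=\limsup_T T^{-1}\int_0^T\mathbb EF(t)\,dt$. In line with Little's law, we define the mean latencies by

$$\mathrm{TTFT}=\frac{\bar Q}{\lambda},\qquad\mathrm{TBT}=\frac{\bar N}{\lambda\,\mathbb ED}=\frac{\bar N}{kb}\cdot\frac{\Delta^*}{1-\varepsilon}.\tag{2}$$

A request is *resident* from its first prefill chunk until it finishes. We write $\mathrm{Mem}$ for the average number of resident requests, in the same sense.

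## 3 A Throughput Optimal System with Low Latency

### 3.1 RAP: The Reserve-and-Pace scheduler

RAP has a pace $\Delta$, a reserve level $K$ and a cycle size $J$. Requests are numbered in arrival order and divided into *cycles* of $J$ requests. A request is *released* once it has arrived and all earlier cycles have finished.

A request is *admitted* when its prefill starts, *ready* when its prefill ends, and *assigned* when a node takes it for decoding. Admissions and assignments both follow arrival order. Let $A$ and $Z$ count them. The *reserve* is $H=A-Z$.

**Algorithm 1: Reserve-and-Pace (RAP)**

*Prefill step.* Take the oldest admitted, unready request that no other node is processing. If there is none, admit request $A+1$, provided that it is released and $H<3K$. Run the next $b$ tokens of the chosen prompt as a batch. If no request can be chosen, the step is unavailable.

Nodes $k+1,\dots,r$ repeat prefill steps. Each of nodes $1,\dots,k$ repeats the following *round*.

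1. *Top up.* While the node holds fewer than $b$ requests and request $Z+1$ is ready, assign that request to the node. Let $x$ be the time needed to decode the held requests once.
2. *Pace.* Run prefill steps as long as $H<K$, a step is available, and the time spent in this round plus $x$ is at most $\Delta$.
3. *Decode.* Run one decode batch of the held requests, if any, and remove those that finish.

A node with nothing to run tries again at the next change of state.

***RAP with migration.*** This variant is defined for $k\ge2$. Step 2 is omitted, and node $k$ is either *on*, running rounds, or *off*, running prefill steps. It starts off and changes mode only between batches.

- It turns on when $H\ge2K$ and no stream is parked.
- It turns off when $H<K$ at the start of a round, and then *parks* the streams it holds.

Nodes $1,\dots,k-1$ top up from parked streams before taking new requests.

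### 3.2 Threshold Characterization

The lower bound needs some uncertainty about when a request ends. Let $\pi_P(\ell)=\Pr(D=\ell\mid D\ge\ell,P)$ be the hazard rate.

**Assumption 2.** *$\Pr(\pi_P(D)>p)\le q$.*

Thus all but a fraction $q$ of requests end at an iteration that had probability at most $p$ of being their last.

**Theorem 1 (Lower Bound).** *Suppose Assumptions 1 and 2 hold. Let $\delta\in(0,1)$ satisfy $\delta b\ge5$, $p\le\delta/24$ and $\varepsilon\le c\delta^2$, and put*

$$\zeta=p\varepsilon+q/b+2^{-\delta b/4}.$$

*Every pinned policy with $\mathrm{TBT}\le(1-\delta)\Delta^*$ has*

$$\mathrm{TTFT}\ge c\,\delta^2/\zeta-Cb .$$

*If its TTFT is finite, and either $k=1$ or $P$ is constant, then also $\mathrm{Mem}\ge c\,\delta^2/\zeta-C$. When $k=1$, both conclusions hold for all policies, pinned or not.*

The proof is in Appendix B. The hypothesis concerns only the mean gap, so the theorem also covers hard per-token deadlines.

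Two examples show its size.

- Geometric outputs with mean $b$ have $p=1/b$ and $q=0$. The bound is $\Omega(\delta^2b/\varepsilon)$ for $b2^{-\delta b/4}\le\varepsilon\le c\delta^2$.
- Outputs uniform on $\{1,\dots,b\}$ are bounded, as in [3], and allow $q=1/(pb)$ for any $p$. Fix $\delta$, let $b$ be large and take $p=1/(b\sqrt\varepsilon)$. For $(24/(\delta b))^2\le\varepsilon\le c\delta^2$, the bound is $c\delta^2b/\sqrt\varepsilon-Cb$.

For the upper bounds, let $x_{\max}$ be the largest duration of a batch of $b$ decode iterations, and $u$ the largest duration of a prefill step. Both are $O(1)$. Put

$$m_0=\begin{cases}b+\log(1/\varepsilon)&\text{if }D\le\Gamma b\text{ almost surely},\\ b\log(b/\varepsilon)&\text{otherwise.}\end{cases}$$

**Theorem 2 (Performance of RAP).** *Suppose Assumption 1 holds, and fix $\beta\in(0,1)$. With $\Delta=\max\{(1+\beta)\Delta^*,x_{\max}\}$ and suitable $K,J$, RAP is a pinned policy with*

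$$\mathrm{TBT}\le\frac{\Delta^*}{1-\varepsilon},\qquad\mathrm{TTFT}\le\frac{\lambda\,\mathbb E[S^2]}{2r^2\varepsilon}+O(m_0).$$

*On every sample path, every token gap is at most $\Delta+u$, and $O(m_0)$ requests are resident at any time.*

The first term of the TTFT bound is the mean first-come-first-serve waiting time at one server of speed $r$ with no tiling loss. It is $O(1/\varepsilon)$, with no factor $b$.

For example, take $\varepsilon=1/b$. Lowering mean TBT from $\Delta^*/(1-\varepsilon)$ to any fixed fraction of $\Delta^*$ raises TTFT from $O(b\log b)$ to $\Omega(b^2)$ for geometric outputs. For uniform outputs it rises from $O(b)$ to $\Omega(b^{3/2})$.

**Theorem 3 (Migration).** *Suppose Assumption 1 holds.*

*(a) Every policy with finite TTFT has $\mathrm{TBT}\ge(1-C\sqrt\varepsilon)\Delta_0$.*

*(b) Let $k\ge2$, $\beta\in(0,1)$ and $\varepsilon\le c$. With suitable $K,J$, RAP with migration has $\mathrm{TBT}\le(1+\beta)\Delta_0$ and satisfies the TTFT and residency bounds of Theorem 2.*

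Part (a) is proved in Appendix A. Theorem 2 and part (b) are proved in Appendix C. The key fact is that, while requests are waiting, the reserve drifts upward when low and downward when high. The strict inequalities $k-1<r\phi<k$ and $\Delta>\Delta^*$ supply these drifts.

Finally, the dependence of Theorem 1 on $\delta$, $b$ and $\varepsilon$ cannot be improved in general.

**Theorem 4 (Tightness).** *Let $r=1$. Suppose Assumption 1 holds and all hazard rates lie in $[1/(\Gamma b),\Gamma/b]$. Fix $\beta\in(0,1)$, and let*

$$b\ge C,\qquad b^{-1/2}\le\delta\le(1-\beta)(1-\phi),\qquad b\,2^{-\delta b/4}\le\varepsilon\le c\delta^2 .$$

*Among policies with finite TTFT and $\mathrm{TBT}\le(1-\delta)\Delta^*$, the infima of $\mathrm{TTFT}$ and $\mathrm{Mem}$ are both $\Theta(\delta^2b/\varepsilon)$. One policy attains both orders.*

The proof is in Appendix D. The value $\delta=1-\phi$ corresponds to the floor $\Delta_0$ of Theorem 3(a).

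## 4 Practical Insights from Theory

***The planner sets the threshold.*** Random routing is enough for throughput optimality [3], but it makes each node a separate system with $r=1$. For unpredictable outputs, in the regime of Theorem 1, the thresholds for mean TBT are as follows.

| Planner | Threshold | $r=8$, $\phi=0.3$ |
|---|---|---|
| Random routing, no transfers | $\Delta_0/\phi$ | $3.33\,\Delta_0$ |
| Transfers before decoding | $\Delta_0\lceil r\phi\rceil/(r\phi)$ | $1.25\,\Delta_0$ |
| Transfers at any time | $\Delta_0\max\{1,1/(r\phi)\}$ | $\Delta_0$ |

The middle row is not monotone in $r$. With $\phi=0.3$ and the same load per node, it is $1.11\Delta_0$ on three nodes and $1.67\Delta_0$ on four.

***How far RAD can be improved.*** RAD holds at most $b$ streams per node. By (2), its mean TBT is at most $1/(1-\varepsilon)$ times the first row, so better node-level scheduling cannot reduce it much without the cost in Theorem 1. Its worst gap can be reduced a great deal. That gap may contain $b-1$ complete prefills, which take time $\Theta(b)$, whereas every gap of RAP is $O(1)$.

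***Scope.*** The constants are not optimized. The lower bound weakens as $h(1)$ shrinks, because mixing the phases becomes cheaper, so it may matter only very close to capacity. It does not cover output buffering, prediction of lengths from request content, or percentile targets that permit rare long stalls. Tightness below the threshold is proved only for one node.

## 5 Conclusion

In the tiled model, full throughput is compatible with bounded token gaps, a small reserve of KV caches, and a TTFT close to the M/G/1 waiting time or below it. For pinned policies and unpredictable outputs, this holds down to a mean TBT of about $\Delta_0\lceil r\phi\rceil/(r\phi)$. Going a fraction $\delta$ lower costs TTFT of order at least $\delta^2b/\varepsilon$ for geometric-like outputs, in the stated range of loads. The case of integer $r\phi$ and the exact threshold for hard deadlines remain open.

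## A Work Accounting

By Assumption 1, $1\le X\le C$ and $D/b\le Y\le(1+\Gamma)D/b$, so $c\le\lambda\le r$. By Markov's inequality, a request of any age survives a further $\lceil2\Gamma b\rceil$ iterations with probability at most $1/2$. Its remaining ideal work therefore has a uniformly exponential tail given the past. In particular, it has $O(1)$ conditional mean and variance.

### A.1 The cost of a partial tile

**Lemma 1.** *Iterations can be given nonnegative credits that sum to $X$ over a request's prefill and to $Y$ over its decode, with the following properties. Let the waste $w$ of a batch be $T_B$ minus its credits. Then $w\ge0$, and a batch with $n\le b$ decode iterations has*

$$w\ge\frac{n(b-n)}{\Gamma b^2}.\tag{3}$$

*A batch consisting of one aligned chunk of size $b$ has $w=0$. A batch consisting only of $1\le n\le b$ decode iterations has $w=1-n/b$.*

*Proof.* Credit a decode iteration at position $i$ with $1/b+\gamma+g(i)$. Credit a chunk of size $v$ ending at $e$ with

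$$v\Big(\frac{1+h(1)}b+\gamma\Big)+\sum_{l:\;e-v<lb\le e}\big(h(lb)-h(1)\big).$$

The totals and the two special cases follow by substitution.

The last sum has at most $\lceil v/b\rceil$ terms, each at most $h(e)-h(1)$. With $\mathrm{pad}(v)=b\lceil v/b\rceil-v$, equation (1) gives

$$bw\ge\mathrm{pad}(\tau)+h(1)\sum_j\mathrm{pad}(v_j).$$

Also $n\equiv\sum_j\mathrm{pad}(v_j)-\mathrm{pad}(\tau)\pmod b$. For $n\le b$, the total padding is therefore at least $\min(n,b-n)\ge n(b-n)/b$. ∎

The decode credit of a batch is at most $(1+\Gamma)n/b$. Hence, for $\theta\in(0,1)$,

$$n\le(1-\theta)b\quad\Longrightarrow\quad\text{decode credit}\le Cw/\theta.\tag{4}$$

### A.2 Long-run rates

Spread the credit and waste of each batch uniformly over its duration. Let $\Lambda(t)$ be the total waste plus idle time of all nodes up to time $t$.

**Lemma 2.** *If TTFT and TBT are finite, the expected prefill credit, decode credit and $\Lambda$ over $[0,T]$ are, up to $o(T)$,*

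$$r(1-\phi)(1-\varepsilon)T,\qquad r\phi(1-\varepsilon)T,\qquad r\varepsilon T.$$

*Proof.* The expected unfinished ideal work is $O(\mathbb E[Q(t)+N(t)])$, which has a bounded time average. It is therefore $O(\sqrt T)$, with a constant depending on the policy, at some $t\in[T-\sqrt T,T]$. Credit accrues at rate at most $r$, so the expected credits equal the expected arriving work up to $o(T)$. The rest of the node time $rT$ is $\Lambda(T)$. ∎

*Proof of Theorem 3(a).* We may assume that TBT is finite. By (4) and Lemma 2, batches with $n\le(1-\sqrt\varepsilon)b$ earn decode credit at long-run rate at most $C\sqrt\varepsilon$. Every other batch holds more than $(1-\sqrt\varepsilon)b$ streams for a time at least equal to its decode credit. Thus

$$\bar N\ge(1-\sqrt\varepsilon)\,b\,\big(r\phi(1-\varepsilon)-C\sqrt\varepsilon\big),$$

and (2) gives the claim. ∎

We also use two standard facts.

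*Quadratic drift [5].* Suppose $0\le W_{j+1}\le(W_j+\xi_j)_+$ with $W_1=0$. Suppose also that $\mathbb E[\xi_j\mid W_j]\le-\kappa<0$ and $\mathbb E\xi_j^2\le v$. Squaring and summing shows that the running averages of $\mathbb EW_j$ are at most $v/(2\kappa)$. If equality holds in the recursion and the $\xi_j$ are i.i.d., then $\mathbb EW_j$ is nondecreasing, so each $\mathbb EW_j$ obeys this bound.

*From requests to time averages.* If the expected first-token delays of the first $n$ requests average at most $B+o(1)$, then $\mathrm{TTFT}\le B$. Indeed, $\int_0^TQ$ is at most the sum of the first $\lceil\lambda T+T^{3/4}\rceil$ delays, plus $T$ times the number of further arrivals by time $T$. The last term has vanishing mean by Poisson concentration.

## B Lower Bound Proof

We define excursions during which fewer than $k$ nodes can nearly fill a decode tile. Section B.2 bounds their depths by the waste, and Section B.3 bounds their lengths by the backlog. Section B.4 combines the two bounds. We may assume that TTFT is finite.

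### B.1 Excursions

For a pinned policy, let $N_j(t)$ count the streams at node $j$, and let $N_{(k)}(t)$ be the $k$-th largest of these counts. For an unpinned policy with $k=1$, replace this family of counts by the single count $N(t)$. Define

$$y(t)=\big(1-\delta/2-N_{(k)}(t)/b\big)_+ .$$

We have $N\ge kN_{(k)}$, and (2) gives $\bar N\le(1-\varepsilon)(1-\delta)kb$. So for all large $T$,

$$\mathbb E\int_0^Ty(t)\,dt\ge\delta T/2.\tag{5}$$

An *excursion* $e$ is a maximal subinterval of $[0,T]$ on which $y>0$. Its *depth* $y_e$ is the maximum of $y$ on it.

### B.2 Deep excursions cause waste

**Lemma 3.** $\mathbb E\sum_ey_e^2\le C\zeta T+o(T)$.

*Proof.* Let $\psi(x)=(1-\delta/2-x/b)_+^2$. The sum $\sum_ey_e^2$ is at most $1$ plus the total upward variation of $y^2$. Since $y^2$ is an order statistic of the values $\psi(N_j)$, its upward variation is at most the sum of theirs. These values increase only when streams end.

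Call an ending *ordinary* if its hazard rate is at most $p$. The expected number of other endings by time $T$ is at most $q\lambda T$. Each raises $\psi$ by at most $2/b$.

Consider a batch with $n$ decode iterations, just before its outcome is revealed. Handle simultaneous batches one at a time. Let $x\ge n$ be the relevant stream count, and let $\xi$ be the number of ordinary endings. Given the past, the endings are independent, so $\xi$ is stochastically at most $\mathrm{Bin}(n,p)$.

*Case 1: $z:=b-x\ge\delta b/4$.* The hypotheses give $1+pb\le\delta b/5+\delta b/24\le z$. Therefore

$$\mathbb E[\psi(x-\xi)-\psi(x)]\le\frac{\mathbb E[2z\xi+\xi^2]}{b^2}\le\frac{pn(2z+1+pb)}{b^2}\le\frac{3pnz}{b^2}\le3\Gamma p\,w.$$

The last step uses $z\le b-n$ and (3).

*Case 2: $x>(1-\delta/4)b$.* Fix $\lceil(1-\delta/4)b\rceil\le b$ of the $x$ streams. For $\psi(x-\xi)$ to be positive, more than $\delta b/4$ of them must have ordinary endings. By the binomial Chernoff bound, this has probability at most $(4\mathrm e p/\delta)^{\delta b/4}\le2^{-\delta b/4}$. The increase in $\psi$ is at most $1$.

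At most $rT$ batches end by time $T$, and whether a batch does so is known before its outcome. Summing the conditional expectations gives

$$\mathbb E\sum_ey_e^2\le1+3\Gamma p\,\mathbb E\Lambda(T)+2q\lambda T/b+rT\,2^{-\delta b/4}.$$

Lemma 2 completes the proof. ∎

### B.3 Long excursions cause backlog

During an excursion, at most $k-1$ nodes run batches with $n\ge(1-\delta/2)b$. By (4), the rate $d(t)$ at which decode credit accrues satisfies

$$d(t)\le k-1+(C/\delta)\Lambda'(t).\tag{6}$$

Let $\mathcal F_t$ be the observed history. For a request $i$ that has arrived, let $R_i(t)$ be $\mathbb E[Y_i\mid\mathcal F_t]$ minus its decode credit so far. Then $0\le R_i\le C$, and $R_i=0$ once the request finishes. We use two potentials.

*For TTFT*, take $U=\sum_iR_i\le C(Q+N)$. Then

$$U(t)=r\phi(1-\varepsilon)t-\int_0^td(s)\,ds+M(t),$$

where

$$M(t)=\mathbb E\Big[\sum_{i\text{ arrived by }t}Y_i\,\Big|\,\mathcal F_t\Big]-\lambda t\,\mathbb EY .$$

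Future arrivals are independent of the past, so $M$ is a martingale. Jensen's inequality gives $\mathbb EM(T)^2\le\lambda T\,\mathbb EY^2\le CT$. For $\varepsilon\le c$, Assumption 1 gives $r\phi(1-\varepsilon)\ge k-1+1/(2\Gamma)$.

*For memory*, take $U=\sum_if_iR_i$, where $f_i$ is the fraction of $X_i$ credited so far. This is at most $C$ times the number of resident requests. Define $M(t)$ as the conditional expectation of $\sum_i(Y_i-\mathbb E[Y_i\mid P_i])$ over arrived requests. Again $M$ is a martingale with $\mathbb EM(T)^2\le CT$.

A unit of prefill credit for request $i$ raises $U-M$ by $\mathbb E[Y_i\mid P_i]/X_i$, and a unit of decode credit lowers it by $1$. Prefill credit accrues at rate $r-d-\Lambda'$. There are two cases.

- If $k=1$, we use $(U-M)'\ge c(r-d-\Lambda')-d$.
- If $P$ is constant, then $(U-M)'=(r\phi-d-\phi\Lambda')/(1-\phi)$.

For each potential, (6) now yields a constant $\kappa>0$ such that, for $s<t$ in the same excursion,

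$$U(t)-U(s)\ge3\kappa(t-s)-\frac C\delta\big(\Lambda(t)-\Lambda(s)\big)+M(t)-M(s).\tag{7}$$

Call $t$ *regular* if $(C/\delta)(\Lambda(t)-\Lambda(s))\le\kappa(t-s)$ for all $s<t$. Let $\ell_e$ be the measure of the regular times in excursion $e$.

**Lemma 4.** $\mathbb E\sum_e\ell_e^2\le C(\bar U+1)T+o(T)$.

*Proof.* Let $V(t)=\sup_{s\le t}[M(s)-M(t)-\kappa(t-s)]$, the reflection of $-M(t)-\kappa t$ at zero. The paths of $M$ are piecewise linear with finitely many jumps, so

$$V(T)^2\le-2\int_0^TV(t-)\,dM(t)-2\kappa\int_0^TV(t)\,dt+[M]_T,$$

where $[M]_T$ is the sum of the squared jumps. The stochastic integral has mean zero, because $M$ is square integrable and $V\le2\sup_{t\le T}|M(t)|$. Hence $\mathbb E\int_0^TV\le\mathbb EM(T)^2/(2\kappa)\le CT$.

If $t$ is regular and its excursion began at $s$, then (7) and $U(s)\ge0$ give $U(t)+V(t)\ge\kappa(t-s)$. The integral of $t-s$ over a subset of $[s,\infty)$ of measure $\ell_e$ is at least $\ell_e^2/2$. So $\kappa\sum_e\ell_e^2\le2\int_0^T(U+V)$. ∎

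### B.4 Proof of Theorem 1

The one-sided maximal inequality [11] states that, for integrable $f\ge0$ on $[0,T]$, the set of $t$ with $\int_s^tf>\theta(t-s)$ for some $s<t$ has measure at most $\theta^{-1}\int_0^Tf$.

Apply it to $f=\Lambda'$. The irregular times have expected measure at most $C\varepsilon T/\delta+o(T)$. Since $\varepsilon\le c\delta^2$, this is at most $\delta T/4$ for large $T$. Using $y\le1$, (5) and Cauchy–Schwarz,

$$\frac{\delta T}4\le\mathbb E\sum_ey_e\ell_e\le\Big(\mathbb E\sum_ey_e^2\Big)^{1/2}\Big(\mathbb E\sum_e\ell_e^2\Big)^{1/2}.$$

Lemmas 3 and 4 give $\bar U\ge c\delta^2/\zeta-1$. The first potential has $\bar U\le C(\lambda\,\mathrm{TTFT}+kb)$, and the second has $\bar U\le C\,\mathrm{Mem}$. Both conclusions follow. ∎

## C Performance of RAP Proof

We treat RAP and its migration variant together. The proof has four parts.

1. Section C.1 defines good cycles, in which sums of request sizes stay near their means.
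2. Section C.2 shows that the reserve is self-correcting in a good cycle.
3. Section C.3 bounds completion times within a cycle.
4. Section C.4 compares the system with an M/G/1 queue.

Simultaneous events are processed one at a time, so $H$ moves in unit steps. A condition holding "throughout" an interval includes these intermediate states. The system is *backlogged* when some released request is not yet admitted.

Three facts hold on every sample path.

- **(F1)** At most $r$ admitted requests are unready. A node admits a request only when every unready request is running on another node.
- **(F2)** If request $Z+1$ is not ready, then $H\le C_0$ for a constant $C_0$. If it is not admitted, $H=0$. Otherwise later requests were admitted only while it was running. It runs in at most $\Gamma$ chunks of duration at most $u$, and each admission occupies a node for at least one time unit.
- **(F3)** At most $kb$ assigned requests are unfinished, at most $b$ are parked, and each round lasts $O(1)$.

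By (F2), a top-up that ends with $H>C_0$ leaves the node with $b$ requests.

### C.1 Good cycles

Set $m=\lceil C_1m_0\rceil$, $K=C_2m$ and $J=\lceil C_3K/\varepsilon^2\rceil$. We choose a small constant $\eta$ first, then the integers $C_2$ and $C_3$, and $C_1$ last.

A cycle is *good* if all its requests have $D_i\le m$ and

$$\Big|\sum_{i\in I}(F_i-\mathbb EF)\Big|\le\eta|I|+m\tag{8}$$

for every interval $I$ of its indices and every $F\in\{X,\ D/b,\ Y-D/b\}$.

These variables have uniformly exponential tails. So there is a constant $\theta>0$ with $\mathbb E\exp(\theta(\pm(F-\mathbb EF)-\eta))\le1$, and each instance of (8) fails with probability at most $2\mathrm e^{-\theta m}$. Thus

$$\Pr(\text{bad})\le6J^2\mathrm e^{-\theta m}+2J\mathrm e^{-cm/b}.$$

The last term is absent when $D\le\Gamma b$ and $C_1\ge\Gamma$.

For cycle $\nu$, let $\omega_\nu=C\,\mathbf 1\{\nu\text{ is bad}\}\sum_{i\in\nu}(1+D_i)$. Here $C$ is large enough that $\omega_\nu$ bounds the total duration of all batches of a bad cycle. The $\omega_\nu$ depend only on request lengths and are i.i.d. For large $C_1$, Cauchy–Schwarz gives

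$$\mathbb E\omega_\nu^2\le CJ^2b^2\Pr(\text{bad})^{1/2}\le1.\tag{9}$$

In a good cycle, the parked set empties within time $O(m)$. Indeed, node 1 finishes all the requests it currently holds within $m$ rounds, and it takes parked streams first.

### C.2 Drift of the reserve

**Lemma 5.** *Let $[s,t]$ be an interval of length $\ell$ within a good cycle. With constants independent of $K$:*

*(i) If the system is backlogged and $H<K$ throughout, then $H(t)-H(s)\ge c\ell-Cm$.*

*(ii) If $H\ge2K$ throughout, then $H(t)-H(s)\le-c\ell+Cm$.*

*Proof.* Let $a$ and $z$ be the numbers of admissions and assignments in the interval, so that $H(t)-H(s)=a-z$. Let $B$ be the number of decode batches, counting those at the ends pro rata. In this proof, $\approx$, $\lesssim$ and $\gtrsim$ allow an additive error $O(\eta\ell+m)$.

By (F1), the prefill time is within $O(1)$ of $\sum X_i$ over the $a$ admitted requests. By (F3), the decode iterations performed differ from those of the $z$ assigned requests by $O(bm)$ iterations.

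We have $a\le r(\ell+1)$. At most $rb\ell$ tokens are decoded, so (8) gives $z=O(\ell+m)$ when $\eta\le1/(2\Gamma)$. Applying (8) again,

$$\text{prefill time}\approx a\,\mathbb EX,\qquad z\,\frac{\mathbb ED}b\lesssim B,\qquad\text{decode time}\approx B+z\,\mathbb E\Big[Y-\frac Db\Big].\tag{10}$$

The middle relation holds with $\approx$ if all decode batches after an initial time $O(m)$ are full. Put $\mu=r/\bar T$, so that

$$\mu\,\mathbb EX=r(1-\phi),\qquad\mu\,\mathbb EY=r\phi,\qquad\mu\,\mathbb ED/b=k/\Delta^*.$$

*(i) for RAP.* A prefill step is always available. So no node idles, and every complete round lasts more than $\Delta\ge(1+\beta)\Delta^*$. Hence $B\lesssim k\ell/\Delta$. By (10), $z\lesssim\mu\ell/(1+\beta)$, and the decode time is $\lesssim r\phi\ell$. All remaining node time is spent on prefill, so $a\gtrsim\mu\ell$.

*(i) with migration.* After time $O(1)$, node $k$ is off. So $a\,\mathbb EX\gtrsim(r-k+1)\ell$ and $z\,\mathbb EY\lesssim(k-1)\ell$. Since $k-1\le r\phi-1/\Gamma$, we get $a\gtrsim\mu\ell$ and $z\lesssim(\mu-c)\ell$.

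*(ii) for both.* After time $O(m)$, nodes $1,\dots,k$ continuously run full decode batches. So $z\,\mathbb EY\approx k\ell$ and $a\,\mathbb EX\lesssim(r-k)\ell$. Since $k\ge r\phi+1/\Gamma$, we get $z\gtrsim(\mu+c)\ell$ and $a\lesssim\mu\ell$.

In each case a sufficiently small $\eta$ absorbs the $O(\eta\ell)$ error. ∎

Take $C_2$ large. By (ii), $H\le2K+Cm<3K$ throughout a good cycle, so the cap on $H$ never blocks a prefill step. By (i), during a backlogged period that began at time $s$,

$$H(t)\ge\min\{K-1,\ c(t-s)\}-Cm .$$

This exceeds $C_0$ after time $O(m)$. From then until the end of the backlogged period, no node idles and no new batch has waste.

### C.3 Completion times

Let $\rho_j$ be the release time of request $j$.

**Lemma 6.** *Request $i$ of cycle $\nu$ finishes by time*

$$\max_{j\in\nu,\ j\le i}\Big[\rho_j+\frac1r\sum_{l=j}^iS_l\Big]+CK+\omega_\nu .$$

*Proof.* First suppose the cycle is bad. Some node is busy whenever a released request is unfinished. Otherwise no request would be held or parked, and request $Z+1$ would be released but not ready. By (F2) we would have $H<K$, and some node would start a prefill step. So request $i$ finishes by $\rho_i+\omega_\nu$.

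Now suppose the cycle is good. Request $i$ is admitted during a backlogged period that began at some $\rho_j$ with $j\le i$ in the same cycle. At that time all requests before $j$ had been admitted. At most $3K$ consecutive ones were unassigned, and by (8) they have work $O(K)$. The assigned ones have remaining work $O(m)$ by (F3). Section C.2 then shows that $i$ is admitted by time $\rho_j+\sum_{l=j}^iS_l/r+O(K)$.

It remains to bound the time after admission. While request $Z+1\le i$ is unready, $H\le C_0<K$. Some node then attempts a prefill step every $O(1)$ time units. For RAP this is because $\Delta\ge x_{\max}$, and with migration it is because node $k$ turns off. Request $Z+1$ has priority, so it becomes ready within time $O(1)$. By (F1), there are at most $r$ such waits.

Outside these waits and until $i$ is assigned, node 1 does not idle, and each top-up leaves it with $b$ requests. Each such round performs $b$ iterations of requests before $i$. By (8) and (F3), only $O(Kb)$ such iterations remain. So $i$ is assigned within time $O(K)$. It then needs at most $m$ rounds and is parked at most once, which adds $O(m)$. ∎

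### C.4 Proof of Theorems 2 and 3(b)

*TTFT.* Let $\alpha_j$ be the arrival times. Each $\rho_j$ is the later of $\alpha_j$ and the end of the preceding cycle. By Lemma 6 and induction on cycles, request $i$ spends at most

$$\max_{j\le i}\Big[\frac1r\sum_{l=j}^iS_l-(\alpha_i-\alpha_j)+\sum_{\nu\text{ meeting }[j,i]}(CK+\omega_\nu)\Big]$$

time in the system. At most $(i-j)/J+2$ cycles meet $[j,i]$. Choose $C_3$ so that $(CK+2)/J\le\varepsilon^2/r$. With $\nu(i)$ denoting the cycle of $i$, the last display is at most

$$\frac{S_i}r+O(K)+\max_{j\le i}\Big[\sum_{l=j}^{i-1}\frac{S_l+\varepsilon^2}r-(\alpha_i-\alpha_j)\Big]+\max_{\nu'\le\nu(i)}\sum_{\nu=\nu'}^{\nu(i)}(\omega_\nu-2).$$

The second maximum has mean at most $5/2$, by (9) and the quadratic drift bound.

The first maximum is the waiting time of customer $i$ in an initially empty M/G/1 queue with service times $(S+\varepsilon^2)/r$. The load of that queue is at most $1-\varepsilon+\varepsilon^2$. By the Pollaczek–Khinchine formula, the mean waiting time is at most

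$$\frac{\lambda\,\mathbb E(S+\varepsilon^2)^2}{2r^2(\varepsilon-\varepsilon^2)}=\frac{\lambda\,\mathbb ES^2}{2r^2\varepsilon}+O(1).$$

Since $K=O(m_0)$, this proves the TTFT bound for both schedulers.

*Residency.* At most $3K+kb=O(m_0)$ requests are resident, in good and bad cycles alike.

*TBT of RAP.* We always have $N\le kb$, so (2) gives $\mathrm{TBT}\le\Delta^*/(1-\varepsilon)$. Every token gap lies within one round. The test in step 2 keeps every round no longer than $\Delta+u$.

*TBT with migration.* Every stream is either parked or in a running decode batch. By Lemma 2, the average number of nodes running decode batches is at most $r-r(1-\phi)(1-\varepsilon)\le r(\phi+\varepsilon)$.

Before each turn-off, $H$ must rise from below $K$ to $2K$. A cycle therefore has at most $J/K$ turn-offs. In a good cycle, each contributes $O(bm)$ to the time integral of the number of parked streams, with a constant independent of $K$. A bad cycle contributes at most $b\,\omega_\nu$ in total. Cycles start at long-run rate at most $\lambda/J$, so

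$$\bar N\le br(\phi+\varepsilon)+O(bm/K+b/J).$$

By (2), $\mathrm{TBT}\le(1+O(\varepsilon+1/C_2))\Delta_0$. This is at most $(1+\beta)\Delta_0$ for large $C_2$ and small $\varepsilon$. ∎

## D Tightness Proof

*Lower bounds.* Apply Theorem 1 with $p=\Gamma/b$ and $q=0$. Its conditions hold because $\delta b\ge\sqrt b$ is large. We have $\zeta\le(\Gamma+1)\varepsilon/b$. When $\varepsilon/\delta^2$ is small enough, the subtracted terms are absorbed. Both TTFT and Mem are then $\Omega(\delta^2b/\varepsilon)$.

*The policy.* Put $y=(\delta+2\varepsilon)/(1-\phi)$. Then $y=\Theta(\delta)$ and $y\le1-\beta/2$. Divide the requests into consecutive groups of size $J=\lceil C_4\delta^2b/\varepsilon\rceil\ge b$. When the node is free and the next group has fully arrived:

1. Prefill the whole group in aligned chunks of size $b$.
2. Run decode batches, topping up to $b$ requests from the group before each one.
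3. Stop after the first batch at whose end the whole group has been assigned and at most $(1-y)b$ streams remain.

The remaining streams pause until step 2 of the next group. At most $J+b$ requests are ever resident, which proves the memory bound.

*Waste per group.* Decode batches are full until the last request of the group is assigned. The next batch wastes at most $1$. Each later batch has more than $(1-y)b$ iterations and wastes at most $y$.

Each iteration ends its request with probability at least $1/(\Gamma b)$, and $\lceil yb\rceil$ endings suffice to stop. The number of later batches is therefore stochastically at most $1+G/((1-y)b)$, where $G$ is a sum of $\lceil yb\rceil$ independent geometric variables of mean $\Gamma b$. Since $\delta^2b\ge1$, the waste $w_j$ of group $j$ satisfies

$$\mathbb E[w_j^2\mid\text{past}]\le(C\delta^2b)^2\le(\varepsilon J/2)^2$$

for large $C_4$.

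*TTFT.* For group $j$, let $\alpha_j$ be its last arrival time, $t_j$ its start time and $\sigma_j$ its service duration. Let $R_j\le R^*:=Cb$ be the conditional expected ideal work remaining in the paused streams at time $t_j$. Put

$$W_j=(t_j-\alpha_j+R_j-R^*)_+,\qquad\xi_j=\sigma_j+R_{j+1}-R_j-(\alpha_{j+1}-\alpha_j).$$

Since $t_{j+1}=\max(t_j+\sigma_j,\alpha_{j+1})$, we have $W_{j+1}\le(W_j+\xi_j)_+$, and $W_1=0$.

Condition on $\alpha_1,\dots,\alpha_j$ and on everything observed about earlier groups up to time $t_j$. This determines $W_j$. The quantity $\sigma_j-w_j+R_{j+1}$ is a further conditional expectation of the total ideal work in group $j$ and the paused streams. Its mean is $J\bar T+R_j$ and its variance is $O(J+b)$. The increment $\alpha_{j+1}-\alpha_j$ has mean $J\bar T/(1-\varepsilon)$ and variance $O(J)$. As $\bar T\ge1$,

$$\mathbb E[\xi_j\mid W_j]\le-\varepsilon J/2,\qquad\mathbb E\xi_j^2=O(J+\varepsilon^2J^2).$$

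By the quadratic drift bound, $\mathbb EW_j$ averages $O(1/\varepsilon+\varepsilon J)=O(J)$. With $\alpha_0=0$, a request of group $j$ receives its first token within $(\alpha_j-\alpha_{j-1})+W_j+R^*+\sigma_j$ of its arrival. Hence $\mathrm{TTFT}=O(J)=O(\delta^2b/\varepsilon)$.

*TBT.* We have $N\le b$ at all times and $N\le(1-y)b$ during prefill. By Lemma 2, prefill occupies a fraction $(1-\phi)(1-\varepsilon)$ of the time. Equation (2) gives

$$\frac{\mathrm{TBT}}{\Delta^*}\le\frac1{1-\varepsilon}-y(1-\phi)\le1+2\varepsilon-(\delta+2\varepsilon)=1-\delta .$$

This proves Theorem 4. ∎
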